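# Mission Nearly Imputable: The Price of Correcting a Sigmoid Trajectory for a Censored Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcomes in Huntington disease are modeled as functions of time to clinical diagnosis, which is often censored. When progression is linear, ACE imputation removes the resulting imputation error exactly. We determine what is possible when progression is sigmoid and no diagnosis is observed. Each of $n$ subjects has three randomly spaced visits, Gaussian errors and an arbitrary intercept. The time of diagnosis lies in a known bounded interval and has an unknown density, subject to a known bound, that may depend on the visit times. For probit and Gompertz curves, we prove that the best rate of estimation, uniformly over these latent distributions, is
$$n^{-1/2}\exp\{(\log n)^{1/3+o(1)}\}.$$
More generally, consider an analytic family of bounded monotone curves that are entire functions of finite order, either in time or in an exponential of time. Under natural identifiability conditions, the rate $n^{-1/2+o(1)}$ is attainable and $n^{-1/2}$ is not. These curves admit no exact correction for imputation error. We construct corrections whose bias is negligible for every value of that error and whose variance grows very slowly.

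*Keywords:* Censored covariate, imputation correction, minimax rate, nonlinear mixed model, semiparametric theory

## 1 Introduction

### 1.1 Nonlinear progression before diagnosis

To plan a trial in Huntington disease, analysts must know how candidate outcomes change as diagnosis approaches. Grosser, Lotspeich and Garcia (2023) developed ACE imputation for this purpose, in a cohort where about 78% of the times of diagnosis were censored. Their aim was to estimate the progression model without trusting the imputation model.

Their solution relies on linearity. If the mean outcome at time $s$ is $\alpha(s-X)$, an error in the time of diagnosis $X$ moves all of a subject's outcomes by the same amount, and a projection removes it. Yet their own Figure 1 shows impairment accelerating near diagnosis, and bounded clinical scales must level off at both ends. On a sigmoid curve, an error in $X$ changes the shape of a subject's trajectory. We ask how much can then be learned from censored subjects. The question matters most in cohorts recruited so early that nobody is diagnosed during follow-up.

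### 1.2 Statistical modeling with an unobserved time origin

Recent estimators for censored covariates are doubly robust and efficient (Han et al., 2026), but they use diagnosed subjects and assumptions about the censoring mechanism. Without these, $X$ is a latent variable with an unrestricted distribution.

The usual approach then seeks an estimating function with mean zero at every value of the latent variable (Tsiatis and Ma, 2004; Bonhomme, 2012; Garcia and Ma, 2016; Bonhomme et al., 2026). With Gaussian errors, such functions exist when the error-free outcomes satisfy a polynomial identity (see González-Sanz et al., 2025). In general they need not exist, and the semiparametric information can be zero (Chamberlain, 2010). Higher-order orthogonalization helps when each subject has many observations (Bonhomme et al., 2024).

With few observations, the closest rate results that we know concern errors-in-variables regression (Taupin, 2001; Butucea and Taupin, 2008). Under Gaussian errors, those bounds are slower than every power of $n$ when the weighted regression function is analytic only in a strip. In our problem, one change score is a multivalued function of the other, with branch points. One might therefore expect very slow rates.

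### 1.3 Overview

We show that the loss is smaller than every power of $n$ for a large class of sigmoid curves, and we find its exponent for probit and Gompertz curves. Section 2 gives the model, the corrections and an estimator. Section 3 gives general upper and lower bounds. Section 4 treats probit and Gompertz progression, and Section 5 discusses limitations. All proofs are in the appendices.

Several tools are borrowed. Gaussian noise is removed by the device of Stefanski (1989). The estimator uses tests between convex sets (Le Cam, 1986; Birgé, 2006). Turning a plurisubharmonic weight into a holomorphic function follows Demailly (1992). The interpolation step in our sharp lower bound is adapted from work on transcendence measures (Coman and Poletsky, 2007). The main new ingredient is a weight that makes the resulting function tiny along the trajectory while its derivative across the trajectory stays large.

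## 2 Methods

### 2.1 Notation and longitudinal model

Subject $i=1,\dots,n$ is seen at times $0=s_{i0}<s_{i1}<s_{i2}$, with outcomes
$$Y_{ij}=b_i+g_\beta(s_{ij}-X_i)+\epsilon_{ij},\qquad j=0,1,2.$$
Subjects are independent and identically distributed. The $\epsilon_{ij}$ are independent $\mathrm{Normal}(0,\sigma^2)$ variables, independent of everything else. The intercept $b_i$ absorbs all additive baseline effects. We observe the outcomes and the schedule $s_i=(s_{i1},s_{i2})$, and we estimate $\theta=(\beta,\sigma^2)$, whose true value is $\theta_0$. We assume the following.

* **(C1)** The schedule has a bounded density on a compact subset of $\{0<s_1<s_2\}$.
* **(C2)** Given the schedule, $X_i$ has a density in $\mathcal Q$, the set of densities on a known compact interval $I$ that are bounded by a known $\bar q>1/|I|$. The conditional distribution of $(X_i,b_i)$ is otherwise unrestricted.
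* **(C3)** The parameter set $\Theta$ is compact and convex with nonempty interior, $\sigma^2>0$ on $\Theta$, and $g_\beta(t)$ is jointly real-analytic. If $\beta\ne\beta'$, then $g_\beta(\cdot+a)-g_{\beta'}$ is nonconstant for every $a$. For each $\beta$, the functions $1$, $g_\beta'$ and the components of $\partial g_\beta/\partial\beta$ are linearly independent.

We think of $I$ as lying beyond the end of follow-up. For any imputed value $\widehat X_i$, (C2) allows the error $X_i-\widehat X_i$ to be biased and to depend on the intercept and the schedule. Condition (C3) says that a change in $\beta$ cannot be mimicked by shifting $X_i$ and $b_i$.

An estimator *attains the rate $r_n$ at $\theta$* if
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup\ P_\theta(|\widehat\theta-\theta|>Kr_n)=0,$$
where the supremum is over all latent distributions allowed by (C2). We use the same definition for a single coordinate of $\theta$.

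We call $g:\mathbb R\to\mathbb R$ a *regular sigmoid* if it is bounded, monotone and nonconstant, and
$$g(t)=\tilde g(\kappa t)\qquad\text{or}\qquad g(t)=\tilde g(e^{-\kappa t})$$
for some $\kappa\neq0$ and some entire function $\tilde g$ of finite order. Finite order means that $\log|\tilde g(u)|\le C(1+|u|)^C$ for some $C$.

The probit curve $\alpha\Phi(\kappa t)$ and the Gompertz curve $\alpha\exp(-e^{-\kappa t})$ are regular. So is the convolution of any bounded, monotone, nonconstant curve with a normal density.

### 2.2 Why imputation error cannot be removed exactly

The change scores $D_i=(Y_{i2}-Y_{i0},\,Y_{i1}-Y_{i0})$ are free of $b_i$. Given $X_i=x$ and the schedule, they are normal with mean $\gamma_\beta(x)$ and covariance $\sigma^2\Sigma$, where
$$\gamma_\beta(x)=\big(g_\beta(s_2-x)-g_\beta(-x),\ g_\beta(s_1-x)-g_\beta(-x)\big),\qquad \Sigma=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
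Write $g=g_{\beta_0}$ and $\gamma=\gamma_{\beta_0}=(f,h)$.

The expectation of a square-integrable function of a normal vector is an entire function of the mean, and it determines the original function. An exact correction based on $D_i$ therefore requires a nonzero entire function that vanishes on $\gamma(I)$. For linear progression, $\gamma(I)$ is a single point. For sigmoid progression we have the following.

**Proposition 1.** *If $g$ is a regular sigmoid, then for almost every schedule no nonzero entire function on $\mathbb C^2$ vanishes on $\gamma(I)$.*

We prove Proposition 1 in Appendix B.

### 2.3 Correcting for imputation error almost exactly

Write $\xi=(z,y)$ for a point of $\mathbb C^2$, and $F_y=\partial F/\partial y$.

**Theorem 1.** *Let $g$ be a regular sigmoid. There is $\eta\in(0,1)$, depending only on $g$, such that the following holds with $L=L(M)=M^{1-\eta}$. For almost every schedule and every $\varepsilon>0$, there is $C$ such that for all large $M$ some entire function $F$, real on $\mathbb R^2$, satisfies*
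$$|F(\xi)|\le\{C(1+|\xi|)\}^{CL}\exp(C|\xi|^2/M)\quad\text{on }\mathbb C^2,\tag{1}$$
$$|F\circ\gamma|+|(F\circ\gamma)'|\le e^{-M/4}\quad\text{on }I,\tag{2}$$
$$|F_y\circ\gamma|\ge1\quad\text{on }I\text{ outside a set of length at most }\varepsilon.\tag{3}$$
*For probit and Gompertz curves, the same holds with $L=M^{1/3}(\log M)^3$.*

The proof is in Appendix C. To interpret the theorem, let $Z\sim\mathrm{Normal}(0,\Sigma)$ and set
$$\psi_F(D)=\mathrm E_Z\,F(D+\mathrm i\sigma_0Z).\tag{4}$$
Then $\mathrm E_{\theta_0}\{\psi_F(D_i)\mid X_i=x\}=F(\gamma(x))$. Take $M=4\log n$. By (2), the bias of $\psi_F$ is at most $1/n$ for every $x\in I$. By (1), its variance is $n^{o(1)}$. By (3), it still responds when the trajectory moves.

### 2.4 Least favorable imputation

Our estimator does not need $F$ or $\eta$ as inputs. Let $p_{\theta,q,s}$ be the density of $D_i$ when the schedule is $s$ and $X_i$ has density $q$. Define
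$$H_s^2(\theta,\theta')=\min_{q,q'\in\mathcal Q}\Big\{1-\int\sqrt{p_{\theta,q,s}\,p_{\theta',q',s}}\Big\}.$$
This is a convex problem over a weakly compact set. Its solution is the pair of imputation distributions that makes $\theta$ and $\theta'$ hardest to distinguish.

Take an $n^{-2}$-net of $\Theta$ of polynomial size. For each unordered pair of net points and each subject, choose a minimizing pair measurably, and call the resulting densities $p_i$ and $p_i'$. Say that $\theta'$ *beats* $\theta$ if $\prod_i p_i'(D_i)\ge\prod_i p_i(D_i)$. Every point beats itself. The *least favorable imputation estimator* $\widehat\theta$ minimizes
$$\max\{|\theta'-\theta|:\theta'\text{ beats }\theta\}$$
over the net.

## 3 Properties of the Estimator

### 3.1 Identifiability

**Proposition 2.** *Assume (C1)–(C3), and let $g_{\beta_0}$ be a regular sigmoid.*

*(A) For each $\theta\ne\theta_0$, $H_s(\theta_0,\theta)>0$ for almost every $s$.*

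*(B) For each unit vector $v_0$ and almost every $s$, there is $C$ with the following property. Suppose that $0<\delta=|\theta-\theta_0|\le1/C$ and $\beta-\beta_0=tv$, with $t\ge0$, $|v|=1$ and $|v-v_0|\le1/C$. Then*
$$H_s(\theta_0,\theta)\ge\delta\exp(-CL\log L),$$
*where $L=L(8\log(1/\delta))$ is as in Theorem 1.*

Thus a change of size $\delta$ in the parameter changes the distribution of the data by at least $\delta^{1+o(1)}$, however the imputation distribution is adjusted.

### 3.2 Rate of convergence

**Theorem 2.** *Assume (C1)–(C3), and let $g_{\beta_0}$ be a regular sigmoid. Then $\widehat\theta$ attains the rate*
$$n^{-1/2}\exp\{(\log n)^{1-\eta/2}\}$$
*at $\theta_0$, with $\eta$ as in Theorem 1.*

Proposition 2 and Theorem 2 are proved in Appendix D. In terms of rates, $n$ censored subjects are worth $n^{1-o(1)}$ diagnosed subjects.

### 3.3 The parametric rate is not attainable

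**Theorem 3.** *Assume (C1)–(C3). Let $O\subset\Theta$ be a nonempty open set on which every $g_\beta$ is a regular sigmoid. Then no estimator of any coordinate of $\theta$ attains the rate $n^{-1/2}$ at every point of $O$.*

The proof is in Appendix E. The result applies even to the error variance.

## 4 Probit and Gompertz Progression

Let $\beta=(\alpha,\kappa)$, with $\alpha\ne0$ and $\kappa>0$, and let $g_\beta(t)$ be $\alpha\Phi(\kappa t)$ or $\alpha\exp(-e^{-\kappa t})$. Both families meet the identifiability requirements in (C3). The total change determines $\alpha$, and the steepest slope then determines $\kappa$. Letting $t\to\pm\infty$ shows that $1$, $g$, $g'$ and $tg'$ are linearly independent.

**Theorem 4.** *Assume (C1)–(C3) for the probit family or the Gompertz family.*

*(A) At every $\theta\in\Theta$, the estimator $\widehat\theta$ attains the rate*
$$n^{-1/2}\exp\{(\log n)^{1/3}(\log\log n)^5\}.$$

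*(B) There is $c>0$ such that no estimator of any coordinate of $\theta$ attains the rate*
$$n^{-1/2}\exp\{c(\log n)^{1/3}\}$$
*at every point of a nonempty open set.*

Part (A) is proved in Appendix D and part (B) in Appendix E.

Informally, the exponent $1/3$ comes from the plateau of the curve. When continued to complex times, the trajectory winds around its limiting point infinitely often. A function of size $e^{-M}$ on the real trajectory has size about $e^{-M/N}$ on $N$ of these turns. Interpolating through the turns costs a factor of about $e^{N^2}$. The function is therefore forced to be small on about $N=M^{1/3}$ distinguishable turns, and each one reduces its sensitivity by a constant factor. Estimation requires $M$ of order $\log n$.

## 5 Discussion

For regular sigmoid curves, protection against a misspecified imputation model costs a factor that diverges more slowly than every power of $n$. For probit and Gompertz curves with three visits, that factor is $\exp\{(\log n)^{1/3+o(1)}\}$.

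These results have limits. They are asymptotic, and we report no simulations or data analysis. The estimator is designed for the proof and would be expensive to compute. The upper bounds are uniform over latent distributions but pointwise in $\theta$. They use Gaussian errors, a bounded range for the time of diagnosis, and continuously distributed visit times.

Extra visits can be discarded, so the upper bounds carry over to longer studies. Our lower bounds concern three visits. We also do not treat curves with complex singularities. The logistic curve is easy, because its change scores are rational functions of $e^{\kappa x}$ and so satisfy a polynomial identity. General Richards and Hill curves would need further work.

## References

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

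Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.* 44, 393–421.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78, 159–168.

Coman, D. and Poletsky, E. A. (2007). Transcendence measures and algebraic growth of entire functions. *Invent. Math.* 170, 103–145.

Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.* 1, 361–409.

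Garcia, T. P. and Ma, Y. (2016). Optimal estimator for logistic model with distribution-free random intercept. *Scand. J. Statist.* 43, 156–171.

Garnett, J. B. and Marshall, D. E. (2005). *Harmonic Measure*. Cambridge University Press.

González-Sanz, A., Mordant, G., Samperio, Á. and Sen, B. (2025). Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976.

Grosser, K. F., Lotspeich, S. C. and Garcia, T. P. (2023). Mission imputable: correcting for Berkson error when imputing a censored covariate. arXiv:2303.01602.

Guan, Q. and Zhou, X. (2015). A solution of an $L^2$ extension problem with an optimal estimate and applications. *Ann. of Math.* 181, 1139–1208.

Han, K., Ma, Y., Marder, K. and Garcia, T. P. (2026). SPYCE: a doubly robust estimator for trials targeting early Huntington disease under outcome-dependent censoring. arXiv:2607.18501.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

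Levin, B. Ya. (1980). *Distribution of Zeros of Entire Functions*. American Mathematical Society.

Ohsawa, T. (2017). On the extension of $L^2$ holomorphic functions VIII: a remark on a theorem of Guan and Zhou. *Internat. J. Math.* 28.

Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. *Math. Z.* 195, 197–204.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 4335–4358.

Taupin, M.-L. (2001). Semi-parametric estimation in the nonlinear structural errors-in-variables model. *Ann. Statist.* 29, 66–93.

Tsiatis, A. A. and Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. *Biometrika* 91, 835–848.

# Appendices

## A Conventions and Tools

Positive constants $C$ and $c$ may change from line to line. They never depend on $M,L,N,R,n$ or the latent densities. In Appendices B–D they may depend on the schedule, but exponents of $R$ depend only on $g$.

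We write $\mathbb D_r=\{|w|<r\}$, and plane integrals are with respect to area. Put
$$d(y,y')=\frac{|y-y'|}{\sqrt{(1+|y|^2)(1+|y'|^2)}},\qquad \omega(z)=\Delta\tfrac12\log(1+|z|^2)=\frac{2}{(1+|z|^2)^2}.$$
The chordal metric $d$ is at most $1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. We use three published results.

**(T1) Cartan's estimate** (Levin, 1980, Chapter I, Theorem 11). Let $k$ be entire and $B\ge1$. Suppose that $\log|k|\le B$ on $\mathbb D_{12r}$ and $\sup_{\mathbb D_r}\log|k|\ge-B$. Then $\{x\in[-r,r]:\log|k(x)|\le-tB\}$ has length at most $Cre^{-ct}$ for all $t>0$, with absolute constants.

**(T2) Beurling's estimate** (Garnett and Marshall, 2005, Section III.9). Let $u\le1$ be subharmonic in $\mathbb D_R$. If $u\le0$ on a path joining $|w|=r$ to $|w|=R$, then $u\le C(r/R)^{1/2}$ on $\mathbb D_r$.

**(T3) Extension from a point** (Ohsawa and Takegoshi, 1987, in the form given by Guan and Zhou, 2015, and Ohsawa, 2017). Let $\varphi$ be plurisubharmonic on $\mathbb C^2$, with $\varphi(p)>-\infty$, and let $M>0$. There is an entire $F$ with $F(p)=1$ and
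$$\int_{\mathbb C^2}|F(\xi)|^2e^{-\varphi(\xi)-|\xi-p|^2/M}\le\pi^2M^2e^{-\varphi(p)}.$$

## B The Complex Trajectory

We can write $g(s_j-x)=T(\lambda_j,w)$, where
$$T=\tilde g(\lambda-w),\quad(\lambda_j,w)=(\kappa s_j,\kappa x),\qquad\text{or}\qquad T=\tilde g(\lambda w),\quad(\lambda_j,w)=(e^{-\kappa s_j},e^{\kappa x}).$$
In the second case, replace $\kappa$ by a multiple so that the positive exponents in the Taylor series of $\tilde g$ have greatest common divisor $1$. Then
$$f=T(\lambda_2,\cdot)-T(\lambda_0,\cdot),\qquad h=T(\lambda_1,\cdot)-T(\lambda_0,\cdot)$$
are nonconstant entire functions of $w$. They have finite order, are real on $\mathbb R$, and are bounded on $[0,\infty)$. We identify $I$ with its image under $x\mapsto w$, which affects only constants. Note that $f$ does not involve $\lambda_1$.

We need two elementary facts.

* **(B1)** For large $R$, $f$ takes each value $z$ at most $C\log\sup_{\mathbb D_{3R}}|f|$ times in $\mathbb D_R$, and likewise for $h$. To see this, fix two points with different values of $f$, and apply Jensen's formula to $f-z$ at the one whose value is farther from $z$.
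* **(B2)** If $w\ne w'$ lie in $\mathbb D_R$ and $f(w)=f(w')$, then $|f'(w)|\le|w-w'|\sup_{\mathbb D_R}|f''|$.

For $w\ne w'$, define
$$k(\lambda)=T(\lambda,w)-T(\lambda,w')-T(\lambda_0,w)+T(\lambda_0,w'),\tag{5}$$
so that $k(\lambda_1)=h(w)-h(w')$. Also let
$$S_R(z)=\sum\log\frac1{d(h(w),h(w'))},$$
where the sum is over $w\ne w'$ in $\mathbb D_R$ with $f(w)=f(w')=z$.

**Lemma 1.** *There is $A\ge1$, depending only on $g$, such that for almost every schedule and all large $R$, the functions $f$ and $h$ take each value at most $R^A$ times in $\mathbb D_R$, and $\int S_R\,\omega\le R^A$.*

*Proof.* The first claim follows from (B1). For the second, we first show that for $w\neq w'$ in $\mathbb D_R$,
$$\sup_{|\lambda|<2R^4}|k(\lambda)|\ge R^{-C}\min(1,|w-w'|)^C.\tag{6}$$

Suppose that $T=\tilde g(\lambda w)$. Choose a finite set $J$ of positive exponents of $\tilde g$ with greatest common divisor $1$. Cauchy's inequalities give $\sup_{\mathbb D_1}|k|\ge c\max_{j\in J}|w^j-w'^j|$. The polynomials $(1-u^j)/(1-u)$, $j\in J$, have no common zero. Taking $|w|\ge|w'|$ and $u=w'/w$, the maximum is at least $c|w-w'|\min_{j\in J}|w|^{j-1}$. Since $|w|\ge|w-w'|/2$, (6) follows.

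Suppose that $T=\tilde g(\lambda-w)$. Let $\varrho(t)=t\exp\{-(t/R^2)^{2p}\}$, where the integer $p$ exceeds the order of $\tilde g$. Shifting contours gives
$$\int_{\mathbb R}k'\varrho=\int_{\mathbb R}\tilde g'(t)\{\varrho(t+w)-\varrho(t+w')\}\,dt=(w-w')\Big\{\int_{\mathbb R}\tilde g'+o(1)\Big\}.$$
The last step holds because $\tilde g'$ is integrable, $\varrho'$ is uniformly bounded on $|\operatorname{Im}t|\le R$, and $\varrho'\to1$ uniformly on $\mathbb D_{2R}$. Also $\int\tilde g'\ne0$. For $|\lambda|\ge R^4$ we have $(\lambda/R^2)^{2p}\ge|\lambda|^p$, so this range contributes $o(|w-w'|)$ to the left side. As $\int|\varrho|\le CR^4$, we get $|k'|\ge cR^{-4}|w-w'|$ somewhere on $[-R^4,R^4]$. Cauchy's inequality gives (6).

Now apply (T1) with $r=2R^4$ and $B=R^C+C\log^+(1/|w-w'|)$. We have $\log|h|\le R^C$ on $\mathbb D_R$. So, by (B2), when $f(w)=f(w')$ and $\lambda_1$ ranges over a fixed compact interval,
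$$\int\log\frac1{d(h(w),h(w'))}\,d\lambda_1\le R^C\Big(1+\log^+\frac1{|f'(w)|}\Big).$$
Sum over the pairs, integrate against $\omega$, and substitute $z=f(w)$. This gives
$$\iint S_R\,\omega\,d\lambda_1\le R^C\Big(1+\int_{\mathbb D_R}|f'|^2\log^+\frac1{|f'|}\Big)\le R^C.$$
Markov's inequality and the Borel–Cantelli lemma prove the claim for $R$ a power of two. Monotonicity of $S_R$ extends it to all large $R$, after enlarging $A$. ∎

For such a schedule, **only countably many pairs $w\ne w'$ satisfy $\gamma(w)=\gamma(w')$**. These pairs form an analytic set. If it contained a complex curve, some $S_R$ would be infinite on an open set.

*Proof of Proposition 1.* Suppose that a nonzero entire $F$ vanishes on $\gamma(I)$, and hence on $\gamma(\mathbb C)$. Then $\gamma=\nu\circ\tilde\gamma$, where $\nu:S\to\mathbb C^2$ is the normalization of an irreducible component of $\{F=0\}$, and $\tilde\gamma:\mathbb C\to S$ is holomorphic. The map $\nu$ is proper.

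The map $\tilde\gamma$ is open, so the countability just proved forces it to be injective. The noncompact surface $S$ receives a nonconstant map from $\mathbb C$, so it is $\mathbb C$ or $\mathbb C\setminus\{0\}$. An injective entire function is affine. Hence $\tilde\gamma$ is a biholomorphism and $\gamma$ is proper. This contradicts the boundedness of $\gamma$ on $[0,\infty)$. ∎

## C Proof of Theorem 1

### C.1 From a weight to a correction

Fix $r$ with $I\subset\mathbb D_r$, and let $K$ be the closure of $\mathbb D_{r+1}$. Fix a small closed disc $K_0\subset\mathbb D_r$, centered on $I$, on which $f$ is injective and $ff'\ne0$.

**Lemma 2.** *Let $M\to\infty$, with $\log M\le L=o(M)$. Suppose that for each $M$ there are a bounded open set $\Omega$ and a function $a\in C_c^\infty(\Omega)$ with $a\ge0$ everywhere and $a\ge M$ on $K$. Call the solutions $w\in\Omega$ of $f(w)=z$ the roots over $z$. Assume the following.*

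* **(W1)** *$f$ and $h$ take each value at most $V\le L$ times in $\Omega$.*
* **(W2)** *There are $m_1,m_2\ge0$, each with integral at most $CL$, such that*
$$\Delta a\le 1\{a\ge3L\}\,m_1(f)|f'|^2+\frac{|f'|^2}{ML}+m_2.$$
* **(W3)** *$V\int_{\mathcal B}m_1\le CL$, where $\mathcal B$ is the set of $z$ having two distinct roots with $d(h(w),h(w'))<e^{-L}$.*
* **(W4)** *The sum of $\log\{1/d(h(w),h(w_0))\}$ over the roots $w\ne w_0$ over $f(w_0)$ has integral at most $CL$ over $w_0\in K_0$.*

*Then (1)–(3) hold for some entire $F$ that is real on $\mathbb R^2$.*

*Proof.* **Step 1: a plurisubharmonic weight.** With $d=d(y,h(w))$, set
$$U(w,y)=\frac12\log\frac{d^2+e^{-2a(w)}}{d^2+1}\le0,\qquad u(z,y)=\sum_{w\text{ over }z}U(w,y).$$
Since $U=0$ wherever $a=0$, the function $u$ is smooth except above finitely many critical values of $f$.

Let $\operatorname{Lev}$ denote the Levi form, normalized to equal $\Delta(\cdot)|dw|^2$ in one variable. With the convex function $\varsigma(t)=\frac12\log(1+e^{2t})$,
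$$U=\varsigma(\log d+a)-a-\tfrac12\log(1+d^2).$$
Off $\{d=0\}$, we have $\operatorname{Lev}\log d=-\omega(y)|dy|^2-\omega(h)|dh|^2$. The last term of $U$ is a smooth function on the product of two Riemann spheres. Therefore, everywhere by continuity,
$$\operatorname{Lev}U\ge-\frac{\Delta a}{1+d^2e^{2a}}|dw|^2-C\{\omega(y)|dy|^2+\omega(h)|dh|^2\}.$$

If $z\notin\mathcal B$, then for each $y$ all roots but at most one have $d\ge e^{-L}/2$. Hence
$$\sum_{w\text{ over }z}\frac{1\{a\ge3L\}}{1+d^2e^{2a}}\le1+4Ve^{-4L}\le2.$$
If $z\in\mathcal B$, this sum is at most $V$. Summing over the roots and using (W2),
$$\operatorname{Lev}u\ge-CV\omega(y)|dy|^2-\{\mu(z)+1/M\}|dz|^2,$$
where
$$\mu=2m_1+Vm_11_{\mathcal B}+\sum_{w\text{ over }z}\frac{m_2+C\omega(h)|h'|^2}{|f'|^2}.$$
By (W1)–(W3) and a change of variables, $\int\mu\le CL$. Define
$$\Psi(z)=\frac1{2\pi}\int\log\frac{|z-z'|}{\sqrt{1+|z'|^2}}\,\mu(z').$$
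Then $\Delta\Psi=\mu$, $\Psi\le CL\log(1+|z|^2)$, and $\int\Psi^-\omega\le CL$. It follows that
$$\varphi=u+\Psi(z)+CV\log(1+|y|^2)+|z|^2/M$$
is plurisubharmonic off finitely many lines. It is locally bounded above, so it extends plurisubharmonically across them. Moreover,
$$\varphi(\xi)\le CL\log(1+|\xi|^2)+|\xi|^2/M,\tag{7}$$
$$\varphi(f(w),h(w)+t)\le-M+CL\quad\text{for almost all }w\in K\text{ and all }|t|\le e^{-M}.\tag{8}$$

**Step 2: extension from a point near the curve.** By Markov's inequality, we can choose $w_0\in K_0$ so that $f(w_0)$ is not one of the critical values above, $\Psi(f(w_0))\ge-CL$, and the sum in (W4) is at most $CL$.

Let $\tau=C_1L$ and $p=(f(w_0),h(w_0)+e^{-\tau})$. Within this step, $C$ does not depend on $C_1$. If $C_1$ is large, the displacement by $e^{-\tau}$ at most halves each distance in (W4). Hence $\varphi(p)\ge-\tau-CL$.

Apply (T3) to $3\varphi$. We obtain an entire $F$ with $F(p)=1$ and
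$$\int|F|^2e^{-3\varphi-|\xi-p|^2/M}\le e^{3\tau+CL}.\tag{9}$$
By (7) and the mean value inequality, $e^{-3\tau/2}F$ satisfies (1).

Next restrict (9) to the tube in (8), and apply the mean value inequality in $t$. The tube is covered at most $V$ times, so
$$\pi e^{-2M}\int_K|F\circ\gamma|^2|f'|^2\le e^{-3M+3\tau+CL}.$$
Choose a circle of radius in $(r+\frac12,r+1)$ on which $f'\ne0$. The mean value inequality on this circle and the maximum principle give $|F\circ\gamma|\le e^{-M/3}$ on $\mathbb D_{r+1/2}$.

Taylor's formula in $y$ now yields
$$1=F(p)=O(e^{-M/3})+e^{-\tau}F_y(\gamma(w_0))+O(e^{-2\tau}e^{3\tau/2+CL}).$$
For large $C_1$, both error terms tend to zero. Hence $|F_y(\gamma(w_0))|\ge2$.

**Step 3: normalization.** Write $F=F_1+\mathrm iF_2$, with $F_1$ and $F_2$ entire and real on $\mathbb R^2$. Since $\gamma(\bar w)=\overline{\gamma(w)}$, both inherit the upper bounds. Replace $F$ by one whose $y$-derivative at $\gamma(w_0)$ has modulus at least $1$.

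By (T1), $|F_y\circ\gamma|\ge e^{-C_\varepsilon L}$ on $I$ outside a set of length at most $\varepsilon$. Multiplying $F$ by $e^{C_\varepsilon L}$ gives (1) and (3). Since $L=o(M)$, Cauchy's inequality gives (2). ∎

### C.2 Regular sigmoid curves

Take a schedule as in Lemma 1, and set
$$M=R^{4A},\qquad L=MR^{-1/9},\qquad\epsilon=R^{-1/8},\qquad Q=\tfrac12\log(1+|f|^2).$$
Fix a smooth probability density $\varrho$ supported in $K$. Since $\Delta Q\geq0$, the following Dirichlet problems on $\mathbb D_R$ have smooth solutions:
$$\Delta G_0=\epsilon G_0\Delta Q-\varrho,\quad G_0|_{\partial\mathbb D_R}=0;\qquad\Delta W=\epsilon W\Delta Q,\quad W|_{\partial\mathbb D_R}=1.$$
The maximum principle gives $0<W\le1$ and $0<G_0\le C\log R$. Comparison with the first problem on $\mathbb D_{r+2}$ with $\epsilon=1$ gives $G_0\ge c_0>0$ on $K$.

We claim that $W\le C\epsilon$ on $K$. The function $f$ is unbounded, but bounded on $[0,\infty)$. Applying (T2) to a multiple of $\log^+(|f|/C)$ therefore shows that $\log|f|>Q_*:=cR^{1/4}$ at some point of $\mathbb D_{\sqrt R}$. The component of $\{\log|f|>Q_*\}$ containing that point is unbounded. So $Q>Q_*$ on a path joining $|w|=\sqrt R$ to $|w|=R$.

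The function $W_1=(1+\epsilon Q)/(1+\epsilon Q_*)$ satisfies $\Delta W_1\le\epsilon W_1\Delta Q$. Hence $(W-W_1)_+$ is subharmonic, is at most $1$, and vanishes on the path. By (T2), $W\le W_1+CR^{-1/4}\le C\epsilon$ on $K$, as claimed. Green's identity now gives
$$-\int_{\mathbb D_R}\Delta G_0=\int W\varrho\le C\epsilon.$$

Let $j_t$ be smooth and convex, zero on $[0,t]$, and of slope $1$ on $[2t,\infty)$. Then $j_t(G_0)$ has compact support, so its Laplacian integrates to zero. Thus
$$\int j_t''(G_0)|\nabla G_0|^2=-\int j_t'(G_0)\Delta G_0\ \longrightarrow\ -\int\Delta G_0\qquad(t\to0).$$
For small $t$, the function $G=2j_t(G_0)/c_0$ is therefore at least $1$ on $K$, and
$$\Delta G\le C\epsilon(\log R)\,1_{\mathbb D_R}\,\omega(f)|f'|^2+m,\qquad m\geq0,\quad\int m\le C\epsilon.$$

Take $\Omega=\mathbb D_{3R}$ and $a=MG+3L\chi(|w|/R)$. Then (W1) holds with $V=(3R)^A$, and (W2) holds with $m_1=CM\epsilon(\log R)\,\omega$. Lemma 1 gives $\int_{\mathcal B}\omega\le(3R)^A/L$, so $V\int_{\mathcal B}m_1\le CR^{2A}\le L$. This is (W3). Lemma 1 also gives (W4).

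Lemma 2 now proves the first part of Theorem 1, with $\eta=1/(36A)$.

### C.3 Probit and Gompertz curves

For the Gompertz curve, $T=\alpha e^{-\lambda w}$ and $1=\lambda_0>\lambda_1>\lambda_2>0$. For the probit curve, $T=\alpha\Phi(\lambda-w)$ and $0=\lambda_0<\lambda_1<\lambda_2$. Put $\rho=1$ and $\rho=2$, respectively. We use the standard expansion
$$1-\Phi(u)\sim\Phi'(u)/u\qquad(|u|\to\infty,\ |\arg u|\le\pi/2).\tag{10}$$

We first sharpen the separation estimate. Let $\lambda$ range over a fixed compact interval. Suppose that a function $k$ satisfies $|k'|+|k''|\ge b$ and $|k''|+|k'''|\le B$ there, with $b\le1\le B$. Then
$$\operatorname{length}\{\lambda:|k(\lambda)|\le t\}\le C(B/b)(t/b)^{1/2}.\tag{11}$$
Indeed, split the interval into $CB/b$ pieces. On each piece, the real or imaginary part of $k'$ or of $k''$ stays above $cb$ in modulus, and the elementary sublevel bound applies.

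For the function $k$ in (5), let $u=\partial T/\partial\lambda$. Then $\partial u/\partial\lambda$ equals $-wu$ for the Gompertz curve and $(w-\lambda)u$ for the probit curve. Eliminating $u(\lambda,w')$ from $k'$ and $k''$ gives
$$|k'|+|k''|\ge\frac{c\,|w-w'|\,|u(\lambda,w)|}{1+|w'|}.\tag{12}$$
Label the points so that $|w|\ge|w'|$. If $|w|^\rho\le CN$ and $|w-w'|\ge e^{-CN}$, then (11) and (12) give
$$\operatorname{length}\{\lambda_1:|h(w)-h(w')|\le t\}\le e^{C'N}t^{1/2}.\tag{13}$$

**The weight.** By rounding $M$ up, we may assume that $M=N^3$ with $N$ a power of two. Put $\ell=10\log M$ and $L=N(\log M)^3$. Let $\zeta=w$ for the Gompertz curve and $\zeta=(w-\lambda_2/2)^2/2$ for the probit curve. Define
$$\Omega=\{|\zeta|<5N,\ \operatorname{Re}\zeta>-3\ell\},\qquad G=\operatorname{Re}\frac{6\ell}{\zeta+3\ell},$$
$$a=\Big\{MG\,\chi\Big(\frac{|\zeta|}N\Big)+3L\,\chi\Big(\frac{|\zeta|}{2N}\Big)\Big\}\,\chi\Big(\frac{-\operatorname{Re}\zeta}{\ell}\Big).$$
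The function $G$ is positive and harmonic on $\Omega$, and at least $1$ on $K$. By (B1), condition (W1) holds with $V=CN$.

**Condition (W2).** First let $\operatorname{Re}\zeta\ge-\ell$. The Laplacian of the second summand has absolute integral at most $CL$, and we include it in $m_2$. The Laplacian of the first summand is supported where $N\le|\zeta|\le2N$. There $a\ge3L$, and this Laplacian is at most $CM\ell N^{-3}|\zeta'|^2=C\ell|\zeta'|^2$.

In that region, $|f'/f|\ge c|\zeta'|$ and $|\log|f||\le CN$. For the probit curve this follows from (10). For the Gompertz curve it follows from $f=\alpha(e^{-\lambda_2w}-e^{-w})$, outside a strip $|\operatorname{Re}w|\le C$. The strip adds at most $CN\ell$ to $\int m_2$. We may therefore take
$$m_1(z)=C\ell\,|z|^{-2}\,1\{|\log|z||\le CN\},\qquad\int m_1\le CN\ell.$$

Next let $-2\ell\le\operatorname{Re}\zeta\le-\ell$. Here $|\Delta a|\le M^2$. For the Gompertz curve, $|f'|\ge cM^{10}$. For the probit curve,
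$$|f'|=c\,e^{-\operatorname{Re}\zeta}\,\big|\sinh\{\lambda_2(w-\lambda_2/2)/2\}\big|,$$
which exceeds $M^3$ outside a set of area at most $M^{-2}$. So $\Delta a\le|f'|^2/(ML)$, apart from a contribution of at most $1$ to $\int m_2$. This proves (W2).

**Condition (W3).** Let $\mathcal B_0$ be the set of $z$ having a root with $|f'|\le e^{-C_2N}$. Its area is at most $e^{-2C_2N}\operatorname{area}(\Omega)$. Since $m_1\le e^{CN}$, we have $\int_{\mathcal B_0}m_1\le e^{-N}$ for large $C_2$.

For $z\notin\mathcal B_0$, distinct roots are at least $e^{-CN}$ apart, by (B2). Also $|h|\le e^{CN}$ on $\Omega$. By (13), the set of $\lambda_1$ for which $z\in\mathcal B$ has length at most $e^{CN-L/2}\le e^{-N}$. Hence $\int d\lambda_1\int_{\mathcal B}m_1\le e^{-N/2}$. Markov's inequality and the Borel–Cantelli lemma give (W3) for almost every schedule and all large $N$.

**Condition (W4).** By Lemma 1, the roots with $|w|\le\ell$ contribute at most $C\ell^A$. Consider the other roots.

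For the probit curve, they satisfy $|\arg w|\le\pi/3$ or $|\arg(-w)|\le\pi/3$. By (10), $h(w)/f(w)$ is within $o(1)$ of $0$ or $1$. On the real line, $0<h/f<1$. So if $K_0$ is small, $d(h(w),h(w_0))\ge c$, and these roots contribute at most $CN$.

For the Gompertz curve, every root over $f(K_0)$ has $|\operatorname{Re}w|\le C$, so $h(w)$ is bounded. Apply (11) and (12) with $w'=w_0$, $b=c$ and $B=CN^3$. Each term of (W4) then has integral at most $C\log N$ over $\lambda_1$. So these roots contribute at most $L$, except for $\lambda_1$ in a set of length $C/(\log N)^2$. These lengths are summable over powers of two.

Thus (W4) holds for almost every schedule and all large $N$. Lemma 2 completes the proof of Theorem 1. ∎

## D Upper Bounds

The Hellinger distance between two mixtures with the same mixing density is at most the largest distance between corresponding components. Hence $H_s(\theta,\theta')$ is Lipschitz in all its arguments.

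### D.1 Proof of Proposition 2(A)

Suppose that $H_s(\theta_0,\theta)=0$, so that two mixtures coincide. A compactly supported law has no Gaussian convolution factor, so $\sigma=\sigma_0$. Then $\beta\neq\beta_0$, and the laws of the two mean vectors agree. Consequently $\gamma(x)\in\gamma_\beta(I)$ on a set of $x$ of positive length.

For such $x$, put $t_j=s_j-x$. For some $a$, the three values $g_\beta(t_j+a)-g(t_j)$ are equal. These equalities define a real-analytic set of points $(t_0,t_1,t_2,a)$. By (C3), its projection onto $(t_0,a)$ has countable fibers, so its dimension is at most two. Its projection onto $(t_0,t_1,t_2)$ is therefore Lebesgue null. Since $(x,s)\mapsto(t_0,t_1,t_2)$ is a linear bijection, Fubini's theorem completes the proof. ∎

### D.2 Proof of Proposition 2(B)

Let $\dot\gamma_v=(\dot f_v,\dot h_v)$ be the derivative of $\gamma_\beta$ at $\beta_0$ in direction $v$, and put $n_v=\dot h_v-\dot f_vh'/f'$. Up to sign, $f'n_v$ is the determinant with rows $(1,g'(t_j),v^\top\partial_\beta g(t_j))$. By (C3) and analyticity, $f'n_{v_0}\ne0$ for almost every $(x,s)$.

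Fix a schedule for which this holds for almost every $x$, and for which Lemma 1 and Theorem 1 hold. For almost every $x\in I$, no other point of $I$ has the same image under $\gamma$. For such $x$ there is $r_x>0$ with the following property. Wherever $|\gamma-\gamma(x)|<2r_x$ on $I$, the functions $f'$ and $n_v$ have constant signs and are bounded away from zero, for all $v$ near $v_0$.

Choose finitely many of the sets $\{|\gamma-\gamma(x)|<r_x\}$, say $J$ of them, that cover all but length $1/(2\bar q)$ of $I$. Every density in $\mathcal Q$ gives mass at least $1/(2J)$ to one of them. Take $F$ from Theorem 1 with $\varepsilon=1/(4J\bar q)$ and $M=8\log(1/\delta)$, so that the bound in (2) is $\delta^2$.

Let $\Lambda$ denote any quantity of the form $\exp(CL\log L)$. Then $\Lambda\delta\to0$. Write $H=H_s(\theta_0,\theta)$, and let $q_0$ and $q$ attain the minimum. We may assume that $H\le\delta$.

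**A basic expansion.** Let $\Pi$ be entire, real on $\mathbb R^2$, and bounded as in (1). This class is closed under products and derivatives, with a change of $C$. The function $\psi_\Pi$ from (4) has second moment at most $\Lambda$ under both mixtures. By the Cauchy–Schwarz inequality, its two expectations differ by at most $\Lambda H$.

Consider the expectation of $\psi_\Pi$ under $\mathrm{Normal}(\xi,\sigma^2\Sigma)$. It equals $\Pi(\xi)$ at $\sigma=\sigma_0$, by the mean value property. It solves the heat equation in $\sigma^2$ with generator $\mathcal L=\frac12\sum_{a,b}\Sigma_{ab}\partial_a\partial_b$. Its second derivatives are bounded by $\Lambda$. Taylor expansion therefore gives
$$\int\Pi\,(q-q_0)+t\int(\nabla\Pi\cdot\dot\gamma_v)\,q+(\sigma^2-\sigma_0^2)\int(\mathcal L\Pi)\,q=O\{\Lambda(H+\delta^2)\},\tag{14}$$
where functions of $\xi$ are evaluated at $\gamma(x)$. In particular,
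$$\int\Pi\,(q-q_0)=O(\Lambda\delta)=o(1).\tag{15}$$

**The variance.** Take $\Pi=F^2$. The first two terms of (14) are $O(\Lambda\delta^2)$. Also
$$\mathcal L\Pi=\nabla F^\top\Sigma\nabla F+O(\Lambda\delta^2)\ge F_y^2-o(1).$$
By (15) and (3), $\int F_y^2q\ge\frac12$. Thus $|\sigma^2-\sigma_0^2|\le\Lambda(H+\delta^2)$.

**The curve.** Among the $J$ sets, choose one with $q_0$-mass at least $1/(2J)$. Let $\xi_0$ and $r$ be its center and radius. For a fixed $r_*>2r+\operatorname{diam}\gamma(I)$, define the polynomial
$$P(\xi)=\Big\{\frac{r_*^2-(\xi-\xi_0)^\top(\xi-\xi_0)}{r_*^2-r^2}\Big\}^{\lceil C_3L\rceil}.$$
On $\gamma(I)$, it is nonnegative. It is at least $1$ within distance $r$ of $\xi_0$, and at most $e^{-cC_3L}$ at distance $2r$ or more. Choose $C_3$ so large that $P|\nabla F|^2=o(1)$ in the latter region.

Take $\Pi=FF_yP$. On $\gamma(I)$, we have $\Pi=O(\Lambda\delta^2)$ and $\nabla\Pi=F_yP\,\nabla F+O(\Lambda\delta^2)$. Within distance $2r$ of $\xi_0$,
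$$\nabla F\cdot\dot\gamma_v=F_y\,n_v+(F\circ\gamma)'\dot f_v/f'=F_y\,n_v+O(\delta^2).$$
Using the constant sign of $n_v$, then (15), and then (3),
$$\Big|\int(\nabla\Pi\cdot\dot\gamma_v)\,q\Big|\ge c\int F_y^2Pq-o(1)\ge c\int F_y^2Pq_0-o(1)\ge\frac{c}{4J}-o(1).$$
Now (14) and the bound on the variance give $t\le\Lambda(H+\delta^2)$. Therefore $\delta\le\Lambda(H+\delta^2)$, and so $H\ge\delta/(2\Lambda)$ for small $\delta$. ∎

### D.3 Proofs of Theorem 2 and Theorem 4(A)

For each $v_0$, choose $C$ so that Proposition 2(B) holds on a set of schedules of probability at least $1/2$. Finitely many of the neighborhoods $|v-v_0|<1/C$ cover the unit sphere. With probability tending to one, each of the corresponding sets contains at least $n/3$ of the observed schedules.

Outside a fixed neighborhood of $\theta_0$, Proposition 2(A) and the uniform law of large numbers give $\sum_iH_{s_i}^2(\theta_0,\theta)\ge cn$. Put
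$$L_n=L(4\log n),\qquad r_n=n^{-1/2}\exp(CL_n\log L_n)\log n.$$
With probability tending to one, $\sum_iH_{s_i}^2(\theta_0,\theta)\ge(\log n)^2/3$ whenever $|\theta-\theta_0|\ge r_n$. Condition on such schedules.

Let $\theta_n$ be a net point nearest to $\theta_0$. Replacing $\theta_0$ by $\theta_n$ changes the law of the sample by $O(1/n)$ in total variation. Let $p_i^*$ be the density of $D_i$ under $\theta_n$ and the true latent distribution. Let $(p_i,p_i')$ be the least favorable pair for $(\theta_n,\theta')$.

By convexity of $\mathcal Q$, the affinity of $(1-t)p_i+tp_i^*$ with $p_i'$ is largest at $t=0$. Differentiating there gives
$$\int p_i^*\sqrt{p_i'/p_i}\le\int\sqrt{p_ip_i'}=1-H_{s_i}^2(\theta_n,\theta').$$
By Markov's inequality, $\theta'$ beats $\theta_n$ with probability at most $\exp\{-\sum_iH_{s_i}^2(\theta_n,\theta')\}$. This is at most $\exp\{-(\log n)^2/4\}$ when $|\theta'-\theta_n|\ge2r_n$. By a union bound, with probability tending to one no such net point beats $\theta_n$.

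On that event, the criterion at $\theta_n$ is less than $2r_n$. Every net point at distance at least $2r_n$ is beaten by $\theta_n$, so its criterion is at least $2r_n$. Hence $|\widehat\theta-\theta_n|<2r_n$. All bounds are uniform over the latent distributions. Substituting the two choices of $L$ from Theorem 1 gives the stated rates. ∎

## E Lower Bounds

### E.1 Constructing close alternatives

Fix an interior point $\theta_0$ and a unit vector $v$ in the space of $\theta$. Let $q_0$ be uniform on $I$, and let $p_0=p_{\theta_0,q_0,s}$. In this appendix, $C$ and $c$ are uniform over the schedules in (C1).

For $\psi\in L^2(p_0)$, let $F_\psi(\xi)$ be its mean under $\mathrm{Normal}(\xi,\sigma_0^2\Sigma)$. The density $p_0(D)$ is at least $ce^{-C|D|}$ times the centered normal density. By the Cauchy–Schwarz inequality, $F_\psi$ is therefore entire, with
$$\sup_{|\xi|\le r}|F_\psi|\le C_r\|\psi\|\quad\text{for every }r.\tag{16}$$
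For the same reason, the first two $\theta$-derivatives of $\mathrm E_\theta(\psi\mid X=x)$ are bounded by $C\|\psi\|$ near $\theta_0$.

Fix $r_1>1+\sup|\gamma|$, the supremum being over $I$ and all schedules. For $B\ge1$, call a schedule *$(\varepsilon,B)$-rigid* if
$$\sup_{|\xi|\le r_1}|F_\psi|\le\varepsilon\|\psi\|+B\int_I|F_\psi\circ\gamma|\,dx\qquad\text{for all }\psi\in L^2(p_0).$$

**Lemma 3.** *Suppose that the schedule is $(\varepsilon,B)$-rigid with probability at least $1-\varepsilon^2$, and let $0<t\le c/B$. Then there are latent distributions satisfying (C2) such that the laws of one subject's data under $\theta_0+tv$ and $\theta_0$ have $\chi^2$ divergence at most $Ct^2(\varepsilon^2+t^2B^2)$.*

*Proof.* Let $\mathcal D(\psi)$ be the derivative at $t=0$ of the mean of $\psi$ under $(\theta_0+tv,q_0)$. It is an average of first and second derivatives of $F_\psi$ along $\gamma(I)$. So $|\mathcal D(\psi)|\le C\sup_{|\xi|\le r_1}|F_\psi|$.

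For a rigid schedule, the Hahn–Banach theorem on $L^2(p_0)\oplus L^1(I)$ gives a function $m$ with $\|m\|_\infty\le CB$ and
$$\Big|\mathcal D(\psi)+\int_I(F_\psi\circ\gamma)\,m\Big|\le C\varepsilon\|\psi\|.$$
Taking $\psi=1$ shows that $|\int m|\le C\varepsilon$. We may therefore subtract the mean of $m$ and keep both bounds. Then $q_t=q_0+tm$ belongs to $\mathcal Q$.

By Taylor's formula, the means of $\psi$ under $(\theta_0+tv,q_t)$ and $(\theta_0,q_0)$ differ by at most $C(t\varepsilon+t^2B)\|\psi\|$. The $\chi^2$ divergence is thus at most $C(t\varepsilon+t^2B)^2$. It is continuous in $s$ for fixed $m$, so after doubling $C$ we can choose $m$ measurably from a countable list. For the remaining schedules take $m=0$, which gives a divergence of at most $Ct^2$. Averaging over schedules proves the bound for $(s_i,D_i)$.

Finally, under each parameter choose $b_i$ so that $b_i+\frac13\sum_jg_\beta(s_{ij}-X_i)$ is $\mathrm{Normal}(0,C_0-\sigma^2/3)$ and independent of $(X_i,s_i)$, with $C_0$ fixed and large. The subject's mean outcome is then independent of $(s_i,D_i)$ and has the same law under both parameters. ∎

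Now suppose that an estimator of coordinate $j$ attains a rate $r_n\to0$ throughout an open set $O$. For integers $K$, the sets
$$\big\{\theta\in O:\ \sup P_\theta(|\widehat\theta_j-\theta_j|>Kr_n)\le\tfrac14\ \text{ for all }n\ge K\big\}$$
cover $O$. They are relatively closed, because each probability is continuous in $\theta$. By Baire's theorem, one of them contains a ball.

Let $\theta_0$ be the center of that ball, and let $v$ be the $j$th coordinate vector. For large $n$ and any latent distributions, the samples under $\theta_0$ and $\theta_0+3Kr_nv$ must then have total variation distance at least $1/2$. By Lemma 3, we reach a contradiction if, with $t=3Kr_n$, we can make
$$nt^2(\varepsilon^2+t^2B^2)\tag{17}$$
arbitrarily small while $tB\to0$.

### E.2 Proof of Theorem 3

Fix $\varepsilon>0$. Almost every schedule is $(\varepsilon,B)$-rigid for some $B$. Otherwise there would be functions $\psi_k$ of norm one with
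$$\int_I|F_{\psi_k}\circ\gamma|\to0,\qquad\sup_{|\xi|\le r_1}|F_{\psi_k}|\ge\varepsilon.$$
By (16) and Montel's theorem, a subsequence of the $F_{\psi_k}$ would converge to a nonzero entire function vanishing on $\gamma(I)$. This contradicts Proposition 1.

So the hypothesis of Lemma 3 holds for some fixed $B$. With $r_n=n^{-1/2}$, the quantity (17) tends to $9K^2\varepsilon^2$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### E.3 Proof of Theorem 4(B)

We show that for all large integers $N$, the hypothesis of Lemma 3 holds with
$$\varepsilon=e^{-cN},\qquad B=e^{CN^3}.\tag{18}$$
All constants below are also uniform over the compact parameter set.

**Roots on the plateau.** For the Gompertz curve, put $\zeta=\lambda_2w$ on $\operatorname{Re}w>0$. For the probit curve, put $\zeta=(w-\lambda_2)^2/2$ on $|\arg(w-\lambda_2)|<\pi/4$. In both cases $\zeta$ is a conformal map onto the right half-plane. By the explicit formulas and (10), $\gamma$ is bounded there, $|h|\le Ce^{-\operatorname{Re}\zeta}$, and
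$$\frac{d}{d\zeta}\log f\to-1\quad\text{uniformly as }\operatorname{Re}\zeta\to\infty.$$

On a half-plane $\operatorname{Re}\zeta>C$, the function $-\log f-\zeta$ thus has derivative at most $1/100$ in modulus. Let $|z|=e^{-N}$. For $1\le j\le N$, apply Rouché's theorem on the circle of radius $N/2$ about $-\log z+2\pi\mathrm ij$. We obtain solutions $w_1,\dots,w_N$ of $f(w)=z$ with
$$\operatorname{Re}\zeta_j\ge N/2,\qquad|\zeta_j|\le9N,\qquad|\zeta_j-\zeta_l|\ge1\quad(j\ne l).$$
These solutions do not depend on $\lambda_1$. The nodes $y_j=h(w_j)$ satisfy $|y_j|\le r_N:=Ce^{-N/2}$.

For each $z$, (13) and (C1) show that the nodes are pairwise at least $e^{-C_4N}$ apart with probability at least $1-e^{-2N}$, if $C_4$ is large. By Markov's inequality, with probability at least $1-e^{-N}$ this separation holds for at least half of the circle $|z|=e^{-N}$. Fix such a schedule.

**Propagation of smallness.** Let $\|\psi\|=1$, $F=F_\psi$ and $M=C_5N^3$. If $\int_I|F\circ\gamma|>e^{-M}$, the rigidity inequality follows from (16). Assume instead that $\int_I|F\circ\gamma|\le e^{-M}$.

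By (T1) and (16), $|F\circ\gamma|\le e^{-cM}$ on any fixed disc, and in particular where $|\zeta-1|\le\frac12$. The function $F\circ\gamma$ is bounded on the half-plane. The maximum principle therefore gives, outside that disc,
$$\log|F\circ\gamma|\le C-cM\log\Big|\frac{\zeta+1}{\zeta-1}\Big|.$$
At $\zeta_j$ the last logarithm is at least $c/N$. Hence $|F(z,y_j)|\le Ce^{-cC_5N^2}$.

**Interpolation.** Take $z$ with separated nodes, and let $|y|\le r_N$. The Lagrange interpolant of $F(z,\cdot)$ at the nodes is at most $CNe^{C_4N^2-cC_5N^2}$. Hermite's remainder formula on the unit circle bounds the remainder by $C(4r_N)^N$. For large $C_5$, we conclude that $|F(z,y)|\le e^{-N^2/4}$.

This holds on half of the circle $|z|=e^{-N}$. Poisson's inequality for $\log|F(\cdot,y)|$ then gives $|F|\le e^{-cN^2}$ on the ball $|\xi|\le e^{-N}/2$. Finally, apply Hadamard's three-circles theorem on each complex line through the origin, with radii $e^{-N}/2$, $r_1$ and $2r_1$. By (16),
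$$\sup_{|\xi|\le r_1}|F|\le Ce^{-cN}.$$
After decreasing $c$, this proves (18).

**Conclusion.** Choose $N=\lfloor c_1(\log n)^{1/3}\rfloor$, with $c_1$ so small that $B\le n^{1/4}$. Let $r_n=n^{-1/2}\exp\{c_2(\log n)^{1/3}\}$. If $c_2>0$ is small enough, then $tB\to0$ and (17) tends to zero for every fixed $K$. This is the required contradiction. ∎
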